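# Exact Monte Carlo inference for log–linear models without conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference in a sparse contingency table usually conditions on sufficient statistics and then needs a Markov chain on a constrained set of tables. We remove the unknown parameters differently, by discarding observations according to the solution of a quadratic program. For every Poisson log–linear model, this gives randomized tests and confidence sets based on independent simulations. Their error probabilities never exceed the nominal values, though the procedure may abstain. Suppose that the $M$ cell means have a known lower bound, at which every log mean has Cramér–Rao variance $o(1/\log M)$. Then abstention has vanishing probability, all means are estimated within a factor $1+o(1)$, and intervals have asymptotically the Cramér–Rao length. Tests in a specified diffuse direction have optimal local power. For a hierarchical model with $d$ parameters and cell means within a known constant ratio, a sample size $N\gg d\log M$ suffices. For a hierarchical model with arbitrary means, $N\gg d\log^3(MN)$ gives the same conclusions on a data–chosen subtable that holds all but a vanishing fraction of the probability.

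## 1 Introduction

It is often necessary to test a log–linear model, or to estimate one of its parameters, from a table in which most cells are empty. Large–sample approximations are then unreliable. The accepted remedy is to condition on sufficient statistics, which leaves a known distribution on a complicated set of integer tables. Bunea and Besag [7] review the Monte Carlo tests of Barnard [3] and of Besag and Clifford [4] in this setting. They point out that direct simulation is seldom available and that irreducible Markov chains are hard to find, and they construct such a chain for $2\times J\times K$ tables. For larger three–way tables, the moves needed to connect the non–negative tables can be arbitrarily complicated [9].

We show that direct simulation is available for every log–linear model if the parameters are removed by invariance instead of conditioning. We also give conditions, allowing nearly as many parameters as observations, under which the resulting inference is efficient.

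Let the counts $x_t$ in cells $t=1,\dots,M$ be independent Poisson variables with positive means $\mu_t$, and put $N=\sum_t\mu_t$. The model states that $\eta=\log\mu$ lies in a given $d$–dimensional space $L$ that contains the constants. In all our bounds, $M\ge2$ may be any upper bound on the number of cells. A multinomial sample of size $N_0$ is reduced to this case by retaining a Poisson number of observations, with mean $N=N_0-N_0^{2/3}$, and abstaining if too few are available.

For a positive vector $\lambda$ and a linear functional $\psi$ on $L$, write
$$\langle f,g\rangle_\lambda=\sum_t\lambda_tf_tg_t,\qquad \sigma_\lambda(\psi)=\max_{f\in L,\ \|f\|_\lambda\le1}\psi(f),\qquad \Delta(\lambda)=\max_t\ \max_{f\in L,\ \|f\|_\lambda\le1}f_t^2 .$$
Thus $\sigma_\mu(\psi)^2$ is the Cramér–Rao bound for $\psi(\eta)$, and $\Delta(\mu)$ is the largest such bound for a single $\eta_t$. Our main efficiency result assumes a known positive vector $\lambda^0$ with
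$$\lambda^0\le\mu,\qquad \Delta(\lambda^0)\log M\to0. \tag{1.1}$$

*Example 1.* Consider a hierarchical model on a complete table, and suppose it is known that every mean is at least $\kappa N/M$, where $\kappa>0$ is fixed. By symmetry, this lower bound has $\Delta=d/(\kappa N)$, so (1.1) holds if $N/(d\log M)\to\infty$. For no three–way interaction in an $I\times I\times I$ table, the requirement is that the average two–way margin grows faster than $\log I$. An average of order $\log I$ is needed merely to make all the margins positive, and almost all cells may be empty.

*Example 2.* Consider Poisson regression with real covariates. If the values of one covariate are linearly independent over the rationals, the sufficient statistics determine the table and conditional inference is void. Condition (1.1) involves no arithmetic property of the covariates.

Section 2 constructs the tests and confidence sets, which are valid at every sample size. Section 3 establishes their efficiency under (1.1) and then treats arbitrary means. Section 4 discusses related work and open problems. Proofs are in an appendix.

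## 2 Exact p–values by trimming

**2.1 Trimming a table.** Fix a positive vector $\lambda$ of *weights* and a vector $b\in L$, both independent of the data. Section 3 explains how to choose them. Give observation $i$, lying in cell $t_i$, the random *height*
$$Y_i=\log\lambda_{t_i}+E_i,$$
where the $E_i$ are independent standard exponential variables. Now minimize the convex function
$$F(\ell)=\tfrac12\sum_i\,(Y_i-\ell_{t_i})_+^2+\langle b,\ell\rangle_\lambda,\qquad \ell\in L. \tag{2.1}$$
Call a minimizer $\ell$ *regular* if no nonzero element of $L$ vanishes on all the cells that contain a point with $Y_i>\ell_{t_i}$. A regular minimizer is the only minimizer, since $F$ is strictly convex near it.

If there is a regular minimizer $\hat\ell$ and $\hat\ell\ge\log\lambda$ in every cell, we report $\hat\ell$ and the *trimmed table* $\tilde x$ of observations with $Y_i>\hat\ell_{t_i}$. Otherwise we *abstain*.

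The heights in cell $t$ form a Poisson process with intensity $\lambda_te^{-(y-\eta_t)}$ on $y\ge\log\lambda_t$. Hence $\eta$ is a location parameter, except that the process is censored at $\log\lambda$. The fit depends only on the points above it, so the check $\hat\ell\ge\log\lambda$ certifies that censoring has had no effect.

**2.2 The reference distribution.** Let $\Pi$ consist of independent Poisson processes on the whole line, with intensity $\lambda_te^{-z}$ in cell $t$. Replace the heights in (2.1) by the points of $\Pi$. Let $w$ be the regular minimizer, if there is one, and let $y$ be the table of points above $w$. The distribution of $(y,w)$ involves no unknown parameter.

To simulate it, generate the points of $\Pi$ above $-1$ and minimize (2.1). If there is a regular minimizer that is everywhere at least $-1$, we have found $(y,w)$. Otherwise we call the simulation *unresolved*. Given any statistic $u(y,w)$, run $n-1$ independent simulations and put
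$$p=\frac{1+\#\{\text{simulations that are unresolved or have } u\ge u(\tilde x,\hat\ell-\eta)\}}{n}. \tag{2.2}$$
On abstention, put $p=1$.

**Theorem 1** Let $L$, $\lambda$ and $b$ be arbitrary, and let $\eta\in L$.

(i) The data can be coupled with $\Pi$ so that the procedure reports if and only if $w$ exists and $\eta+w\ge\log\lambda$. In that case, $\tilde x=y$ and $\hat\ell-\eta=w$.

(ii) For every $u$, $n$ and $\alpha\in(0,1)$, we have $\Pr(p\le\alpha)\le\alpha$.

(iii) Given that $w$ exists and given $y$, the density of $w$ on $L$ is proportional to
$$\exp\Big(-\sum_ty_tw_t-\sum_t\lambda_te^{-w_t}\Big). \tag{2.3}$$

As a function of $\eta=\hat\ell-w$, expression (2.3) is proportional to the ordinary Poisson likelihood of $\tilde x$ with exposures $\lambda_te^{-\hat\ell_t}$. So, after trimming, flat–prior credible regions of the form $\hat\ell-\mathcal C(\tilde x)$ are valid confidence regions, provided that all of $L$ is reported on abstention.

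**2.3 Tests and confidence sets.** If $u$ depends on $y$ alone, as does Pearson's statistic for $y$ against $\lambda$, then (2.2) is a p–value for goodness of fit. If $u$ depends on $w$, then $\{\eta:p>\alpha\}$ is a confidence set. For any vector $h$, define
$$V_h(y,w)=\sum_th_t\,(y_t-\lambda_t+\lambda_tw_t).$$
We study three choices.

(a) Taking $u=\max_t|w_t|$ gives a simultaneous band for all the log means, centred at $\hat\ell$.

(b) For a functional $\psi$, choose $h\in L$ with $\psi=\langle h,\cdot\rangle_\lambda$. At the data, $V_h=\hat\psi-\psi(\eta)$, where $\hat\psi=\psi(\hat\ell)+\sum_th_t(\tilde x_t-\lambda_t)$. Taking $u=\pm V_h$, each at level $\alpha/2$, gives an interval for $\psi(\eta)$.

(c) To test the model against an additional covariate $g$ with positive coefficient, let $h$ be the component of $g$ that is $\lambda$–orthogonal to $L$. Then $u=V_h$ does not involve $w$.

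## 3 Efficiency in sparse tables

**3.1 Calibration.** For the method to be useful, $w$ must be small in every cell. The choice $b\equiv1$ makes the expected gradient of $F$ vanish at $w=0$, but does not control the bias of $w$ when $d$ is large. Since that bias is free of $\eta$, we can remove it by simulation. Below, $c$ and $C$ denote positive absolute constants.

**Proposition 1** Let $0<\rho\le\frac12$ and $0<\beta<1$. Suppose that $\Delta=\Delta(\lambda)\le c\rho^2/\log M$, and put $\nu=\sum_t\lambda_t$. By solving $\lceil(6\nu/\beta)^2\rceil$ quadratic programs on simulated data, one can find a vector $b$ that, with probability at least $1-\beta$, satisfies
$$\Pr\big(w\text{ exists and }\max_t|w_t|\le\rho\ \big|\ b\big)\ \ge\ 1-CMe^{-c\rho^2/\Delta}.$$

We refer to this computation as *calibration*.

**Proposition 2** Consider a sequence of choices of $L,\lambda,b,\rho,h$ such that $\rho\to0$, $\Delta(\lambda)\log M\to0$, $\|h\|_\lambda\to1$ and $\max_t|h_t|\to0$. Suppose that, with probability tending to one, $w$ exists and $\max_t|w_t|\le\rho$. Then there are constants $a$ such that $V_h-a\to\mathcal N(0,1)$ in distribution. If the intensity of $\Pi$ in cell $t$ is multiplied by $e^{\gamma h_t}$, with $\gamma$ fixed, the limit becomes $\mathcal N(\gamma,1)$.

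The constants $a$ need not be bounded. They need not be computed either, since the Monte Carlo ranking accounts for them.

**3.2 Means with a known lower bound.** Assume (1.1) and put $\rho=(\Delta(\lambda^0)\log M)^{1/4}$. Assign each observation to a pilot sample with probability $\rho$.

First, trim the pilot sample with weights $\rho\lambda^0/e$, and put $\hat\mu=e^{\hat\ell}/\rho$. Then trim the remaining observations with weights $\lambda=(1-\rho)e^{-2\rho}\hat\mu$ and proceed as in Section 2.3, allowing for the known shift $\log(1-\rho)$ in $\eta$. At both stages, calibrate with this $\rho$ and with $\beta=\rho$. Abstain if either stage abstains or if its weights fail the hypothesis of Proposition 1.

Theorem 1 applies conditionally on the pilot sample and the calibrations. The results are therefore valid even if the supposed lower bound is false. Let $\zeta_\alpha$ denote the upper $\alpha$ point of a standard normal variable $Z$.

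**Theorem 2** Consider a sequence of models, with $\eta\in L$, that satisfies (1.1). Fix $\alpha\in(0,1)$ and let $n\to\infty$.

(i) With probability tending to one, the procedure does not abstain, and the final trimmed table contains all but an $O(\rho)$ fraction of the observations. Moreover, the band (a) has half–width at most $\rho$ and its centre is within $\rho$ of $\eta$ in every cell.

(ii) For any sequence of nonzero functionals $\psi$, the interval (b) has length $(2\zeta_{\alpha/2}+o_P(1))\,\sigma_\mu(\psi)$.

(iii) Let $g$ be $\mu$–orthogonal to $L$, with $\|g\|_\mu=1$ and $\max_t|g_t|\to0$. For fixed $\gamma>0$, the power of test (c) against the means $\mu e^{\gamma g}$ tends to $\Pr(Z>\zeta_\alpha-\gamma)$.

The limit in (iii) is that of the Neyman–Pearson test with $\mu$ known. The normalization of $g$ requires no knowledge of $\mu$, because test (c) is unchanged by positive scaling of $g$ or by adding an element of $L$. With probability tending to one, the number and sizes of the programs solved are polynomial in $N$, $M$ and $n$.

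The order of condition (1.1) cannot be improved for part (i). In the $I\times I\times I$ table of Example 1, take equal means with expected two–way margins $A\log I$, where $A$ is fixed. Multiply one of $I^2$ parallel lines, chosen at random, by $1+a$. The model still holds, and the chi–squared divergence of the resulting mixture from the original distribution is $(I^{Aa^2}-1)/I^2$. This tends to zero if $Aa^2<2$, so no estimator is consistent in all cells at once.

**3.3 Arbitrary means.** Without a lower bound, some means cannot be estimated to small relative error by any method. For designs of zeros and ones, which include all hierarchical models, such cells can be screened out. Write $\Delta_G$ for $\Delta$ in the model restricted to a set $G$ of cells.

Suppose that $N$ is known, as under multinomial sampling. Put
$$\Lambda=\log(MN),\qquad \delta=(d\Lambda^3/N)^{1/3},\qquad R=\lceil100\Lambda\rceil .$$
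Set aside each observation with probability $\delta$, and divide those set aside at random among $R+1$ batches. Let $\hat m$ be the extended maximum likelihood estimate of the means of the first batch. Put $\lambda=e^{-7}\hat m$ and start with $G=\{t:\lambda_t\ge1/M\}$. To *prune* $G$, repeatedly delete a cell that attains $\Delta_G(\lambda)$ until $\Delta_G(\lambda)\le\delta/\Lambda$ or $G$ is empty.

For each remaining batch, carry out the following round.

1. Prune $G$, and calibrate $b$ on $G$ with $\rho=\frac12$ and $\beta=(MN)^{-2}$.
2. Give heights to the observations of the batch that lie in $G$. Simulate an independent copy of $\Pi$, and let $H_t$ be the sum of $(z'+1)_+$ over its points $z'$ in cell $t$.
3. In the model restricted to $G$, find the minimizer $\ell$ of least norm of
$$F(\ell)+\sum_{t\in G}H_t(\log\lambda_t-\ell_t)_+ . \tag{3.1}$$
Keep the cells with $\ell_t\ge\log\lambda_t+4$ and delete the others. If there is no minimizer, delete all cells.

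Finally, prune once more.

**Theorem 3** Consider a sequence of models in which $L$ has a basis of vectors with entries 0 and 1. Let $\eta\in L$ be arbitrary, with known total mean $N$ satisfying $N/(d\Lambda^3)\to\infty$. Then the final set $G$ has $\sum_{t\notin G}\mu_t=O_P(\delta N)$ and, with probability tending to one,
$$\lambda\le(1-\delta)\mu\ \text{ on }G,\qquad \Delta_G(\lambda)\log M\le\delta .$$

Hence Theorem 2 applies to the unused observations in $G$, with $\lambda^0=\lambda$. Its conclusions refer to that subtable. In particular, $\psi$ must be a functional of the log means in $G$, and $\sigma_\mu$ is computed from those cells. Theorem 1 applies whether or not screening succeeds.

## 4 Discussion

The construction shares a feature of the tests in [4] and [7]: validity is unconditional, and only precision depends on the quality of the algorithm. There, a chain that explores too little of the conditional space may lose power. Here, poor choices of $\lambda$ and $b$ may waste data or cause abstention. We do not sample from the conditional distribution, and our results have no bearing on the irreducibility conjecture in [7].

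Likelihood theory for sparse tables and growing exponential families goes back to Haberman [15] and Portnoy [19]. In general, normal approximation for a contrast needs $d^2/N\to0$, because of bias. Koltchinskii [17] obtains efficiency for $d\le N^a$, with $a<1$, by iterated bias reduction under Gaussian approximation assumptions. Sur and Candès [21] treat proportional dimension in logistic regression with Gaussian covariates. These results are asymptotic. Universal inference [23] is valid in finite samples but is generally conservative, while approximate co–sufficient sampling [2] is approximately valid. We know of no earlier method for general log–linear designs that combines finite–sample validity, polynomially many convex programs, and efficiency under (1.1).

Several ingredients have precedents.

- For a single Poisson mean, inverse sampling gives a known distribution of relative error; see Huber [16]. Trimming is a multiparameter analogue that works on data already collected.
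- Formula (2.3) is a version of Fisher's conditional distribution for a location parameter [13], and is related to results on stopping sets of Poisson processes [24].
- The objective (2.1) resembles those of extremal [8] and censored [20] quantile regression.
- Adjusting an estimating equation to remove bias follows Firth [12]. Calibration uses the stochastic gradient argument of [14].
- Pruning adapts the outlier removal of Dunagan and Vempala [10]. Estimation on a set of nearly full probability is used for Bayesian networks in [1].

Some questions remain. Omnibus tests such as Pearson's are valid by Theorem 1, but we have proved power only against specified directions. The efficiency results exclude models whose expected margins stay bounded, notably the Rasch model. Our counts of operations assume exact real arithmetic and exact solution of convex programs, and the constants are crude; numerical performance has not been examined. Finally, it would be interesting to know whether $\Delta(\mu)\log M\to0$ suffices for Theorem 2, with no known lower bound and no cells discarded.

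## Appendix

We use three standard results.

*Mecke's formula* [18, Ch. 4]. For a Poisson process $\Pi$, the expected sum of a non–negative function $f(\xi,\Pi\setminus\xi)$ over ordered $k$–tuples $\xi$ of distinct points is the integral of $Ef(\xi,\Pi)$ against the $k$th power of the intensity.

*The matrix Chernoff bound* [22]. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $\Delta$, and that their expected sum has eigenvalues in $[a,a']$. Then their sum has eigenvalues in $[a/2,2a']$, except with probability at most $2de^{-a/(8\Delta)}$.

*The Bobkov–Ledoux inequality* [6]. Let $f$ be a bounded Lipschitz function of independent variables that satisfy a Poincaré inequality with an absolute constant. If $\sum_j(\partial_jf)^2\le A^2$ and $\max_j|\partial_jf|\le B$, then $\operatorname{var}f\le CA^2$ and
$$\Pr(|f-Ef|>s)\le2\exp\{-c\min(s^2/A^2,\,s/B)\}.$$
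Translates of the Gumbel distribution qualify, being log–concave [5].

**Proof of Theorem 1**

The points $Y_i-\eta_{t_i}$ are distributed as the part of $\Pi$ above $\log\lambda-\eta$. Complete them to a copy of $\Pi$ by independent points below that level. If $\ell\ge\log\lambda$, no added point lies above $\ell-\eta$. Whether a vector is a regular minimizer depends only on the points above it, since these determine both the gradient and regularity. This proves (i).

Extend $u$ arbitrarily to configurations with no regular minimizer. Its values on the completed data and on the $n-1$ completed simulations are exchangeable. The proportion of them that are at least as large as the first is therefore a valid p–value. By (i), the quantity (2.2) is no smaller. This proves (ii).

For (iii), call a finite set $\xi=\{(t_i,z_i):i\le k\}$ *admissible* if no nonzero element of $L$ vanishes on its cells, and if the unique $w\in L$ satisfying
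$$\sum_i(z_i-w_{t_i})f_{t_i}=\langle b,f\rangle_\lambda\qquad(f\in L)$$
leaves all the residuals $r_i=z_i-w_{t_i}$ positive. A subset $\xi$ of $\Pi$ is the set of points above a regular minimizer exactly when it is admissible and no other point lies above its $w$. There is at most one such subset.

For later use, multiply the intensity in cell $t$ by $e^{g_t}$. By Mecke's formula, the retained points, in random order, have density
$$\frac1{k!}\prod_{i\le k}\lambda_{t_i}e^{g_{t_i}-z_i}\ \exp\Big(-\sum_t\lambda_te^{g_t-w_t}\Big) \tag{A.1}$$
on the admissible sets. Put $g=0$ and fix $t_1,\dots,t_k$. The map $z\mapsto(r,w)$ is an affine bijection onto the product of an affine space and $L$, and admissibility depends only on $r$. Thus (A.1) is a function of $r$ and the cells, multiplied by (2.3). This proves (iii). ∎

**A concentration lemma**

Write $\|\cdot\|=\|\cdot\|_\lambda$ and $Q=\{f\in L:\max_t|f_t|\le1\}$. Let $\Omega$ be the event that the points of $\Pi$ satisfy
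$$\sum_{z_i>1}f_{t_i}^2\ge\tfrac18\|f\|^2,\qquad\sum_{z_i>-1}f_{t_i}^2\le6\|f\|^2\qquad(f\in L).$$
On $\Omega$, the function $F$ is $\frac18$–strongly convex on $Q$. Let $w^b$ be its minimizer over $Q$. Both $\Omega$ and $w^b$ depend only on the points above $-1$.

**Lemma** We have $\Pr(\Omega^c)\le2de^{-1/(32\Delta)}$. Suppose that this bound is at most $\frac12$ and that $\phi:Q\to\mathbb R$ is 1–Lipschitz for $\|\cdot\|$. Then, for every $b$ and $s>0$,
$$\Pr\big(\,|\phi(w^b)-E[\phi(w^b)\mid\Omega]|>C+s\ \big|\ \Omega\big)\le4\exp\{-c\min(s^2,s/\sqrt\Delta)\}.$$

*Proof.* Assign each point at random to one of $k$ slots in its cell, and keep only the highest point $z_j$ in each slot $j$. As $k\to\infty$, the probability of losing a point above $-1$ tends to zero. Since $\phi$ is bounded, it is enough to prove the bounds for the $z_j$, uniformly in large $k$. These are independent translated Gumbel variables.

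For a slot in cell $t$ and large $k$, both $\Pr(z_j>1)$ and $\Pr(z_j>-1)$ lie between $\lambda_t/(4k)$ and $3\lambda_t/k$. Each quadratic form $f\mapsto f_t^2$ has norm at most $\Delta$. The matrix Chernoff bound, using the lower tail for the first sum and the upper tail for the second, gives the bound on $\Pr(\Omega^c)$.

Let $z,z'\in\Omega$, and let $f$ be the difference of their minimizers over $Q$. Adding the two first–order inequalities and using strong convexity, we obtain
$$\tfrac18\|f\|^2\le\sum_{j:\ \max(z_j,z'_j)>-1}|z_j-z_j'|\,|f_{t_j}|.$$
If $z-z'=v+v'$, the right side is at most $(\sqrt{12}\,|v|_2+\sqrt\Delta\,|v'|_1)\|f\|$. Hence $\phi(w^b)$ is 1–Lipschitz on $\Omega$ for the norm
$$z\mapsto\inf\{28|v|_2+8\sqrt\Delta\,|v'|_1:\ v+v'=z\}.$$
Extend it to a bounded function of all $z$ with the same Lipschitz constant, and apply the Bobkov–Ledoux inequality with $A=28$ and $B=8\sqrt\Delta$. Conditioning on $\Omega$ at most doubles probabilities. By the variance bound, it changes the mean by at most $C$. ∎

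**Proof of Proposition 1**

For $c$ small enough, the Lemma applies. Put
$$\bar w(b)=E[w^b\mid\Omega],\qquad\Psi(b)=E[\min_QF\mid\Omega].$$
By strong convexity, $\Psi$ is concave and has the 8–Lipschitz gradient $\bar w$. Also $\Psi(0)\ge0$, and $\Psi(b)\le E[F(0)\mid\Omega]\le2\nu$ for every $b$.

Let $k=\lceil(6\nu/\beta)^2\rceil$. Starting from $b_0=0$, put $b_{j+1}=b_j+k^{-1/2}w^{b_j}$, using a fresh simulation conditioned on $\Omega$ at each step. The conditioning is done by rejection, after an eigenvalue check. Since $\|w^b\|^2\le\nu$,
$$E\Psi(b_{j+1})\ge E\Psi(b_j)+k^{-1/2}E\|\bar w(b_j)\|^2-4\nu/k.$$
Choose $b$ uniformly from $b_0,\dots,b_{k-1}$. Summing over $j$ gives $E\|\bar w(b)\|^2\le6\nu/\sqrt k\le\beta$. With probability at least $1-\beta$, we therefore have $\|\bar w(b)\|\le1$, and so $|\bar w(b)_t|\le\sqrt\Delta\le\rho/2$ in every cell.

Fix such a $b$. Apply the Lemma to $\phi(f)=f_t/\sqrt\Delta$ with $s=\rho/(4\sqrt\Delta)$, which exceeds $C$ when $c$ is small. Except with probability $CMe^{-c\rho^2/\Delta}$, the event $\Omega$ occurs and $\max_t|w^b_t|\le\rho$. Then $w^b$ is interior to $Q$ and so minimizes $F$ over $L$. It is regular by the first inequality defining $\Omega$. ∎

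**Proof of Proposition 2**

Write $V_h=S+\Gamma(w)$, where
$$S=\sum_th_t(y_t-\lambda_te^{-w_t}),\qquad\Gamma(w)=\sum_t\lambda_th_t(e^{-w_t}-1+w_t).$$
Let $\mathcal B$ be the event that $w$ exists and $\max_t|w_t|\le\rho$. Let $P_\theta$ denote the law with intensities multiplied by $e^{\theta h_t}$.

For the points above $-1$, the likelihood ratio of $P_\theta$ to $P_0$ has second moment $\exp\{e\sum_t\lambda_t(e^{\theta h_t}-1)^2\}$, which is bounded for fixed $\theta$. So any event determined by these points whose $P_0$–probability vanishes also has vanishing $P_\theta$–probability. In particular, $P_\theta(\mathcal B)\to1$.

By (A.1), the likelihood ratio for the retained points is
$$\exp\Big\{\theta S-\sum_t\lambda_te^{-w_t}(e^{\theta h_t}-1-\theta h_t)\Big\},$$
which equals $\exp\{\theta S-\theta^2/2+o(1)\}$ uniformly on $\mathcal B$. Integrating over $\mathcal B$ gives $E_0[e^{\theta S};\mathcal B]\to e^{\theta^2/2}$ for every $\theta$. It follows that
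$$E_\gamma[e^{\theta S};\mathcal B]=e^{-\gamma^2/2+o(1)}E_0[e^{(\theta+\gamma)S};\mathcal B]\to e^{\theta\gamma+\theta^2/2}.$$
Thus $S\to\mathcal N(\gamma,1)$ under $P_\gamma$, including when $\gamma=0$.

On $\{f\in L:\max_t|f_t|\le\rho\}$, the function $\Gamma$ has Lipschitz constant at most $2\rho\|h\|$, by the Cauchy–Schwarz inequality. Extend it to $Q$ with that constant. Since $w=w^b$ on $\mathcal B\cap\Omega$, the Lemma gives $\Gamma(w)=a+O_P(\rho)$ under $P_0$, for constants $a$. By the second–moment bound above, $\Gamma(w)-a\to0$ in probability under $P_\gamma$ as well. ∎

**Proof of Theorem 2**

The pilot weights have $\Delta=e\rho^3/\log M$. By Proposition 1, with probability tending to one, the corresponding $w$ exists and is bounded by $\rho$. Then $\log(\rho\mu)+w\ge\log(\rho\lambda^0/e)$, so the pilot stage reports and $\hat\mu=\mu e^w$. The remaining observations have means $\mu'=(1-\rho)\mu$, and
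$$e^{-3\rho}\mu'\le\lambda\le e^{-\rho}\mu'. \tag{A.2}$$
Hence $\Delta(\lambda)\le2\rho^4/\log M$ eventually, and Proposition 1 applies again. We condition on (A.2) and on a successful second calibration. The following argument holds along any sequence of such outcomes.

With probability tending to one, the new $w$ is bounded by $\rho$. By (A.2), we then have $0\le\hat\ell-\log\lambda\le4\rho$. So the procedure reports, and it retains every remaining observation with $E_i>4\rho$. Since $\Delta(\lambda^0)\ge1/N$, we have $\rho N\to\infty$, and the fraction lost is $O(\rho)$. All but an $o_P(1)$ fraction of the simulations are resolved with $\max_t|w_t|\le\rho$. This proves (i).

For (ii), the vector $h$ has $\|h\|_\lambda=\sigma_\lambda(\psi)$ and $|h_t|\le\sqrt{\Delta(\lambda)}\,\sigma_\lambda(\psi)$. Proposition 2 therefore applies to $h/\sigma_\lambda(\psi)$. The length of the interval is the difference between two empirical quantiles of the simulated $V_h$, whose levels tend to $1-\alpha/2$ and $\alpha/2$. It is thus $(2\zeta_{\alpha/2}+o_P(1))\sigma_\lambda(\psi)$. By (A.2), $\sigma_\lambda(\psi)/\sigma_\mu(\psi)\to1$.

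For (iii), the likelihood ratio of the alternative to the null has second moment $\exp\{\sum_t\mu_t(e^{\gamma g_t}-1)^2\}=O(1)$. So (A.2), successful calibration and non–abstention have probability tending to one under the alternative too.

Let $f=g-h$ be the $\lambda$–projection of $g$ on $L$. As $g$ is $\mu$–orthogonal to $L$, (A.2) gives $\|f\|_\lambda=O(\rho)$. Hence $\|h\|_\lambda\to1$ and $\max_t|h_t|\to0$. The log means are $\eta'+\gamma h$, where $\eta'=\log\mu'+\gamma f\in L$. The coupling in Theorem 1, applied with $\eta'$, identifies $\tilde x$ with $y$ under $P_\gamma$. By Proposition 2, the observed and simulated values of $V_h-a$ have limits $\mathcal N(\gamma,1)$ and $\mathcal N(0,1)$, respectively. The stated power follows. ∎

**Proof of Theorem 3**

Each batch has means $m=\delta\mu/(R+1)$, with total of order $\delta N/\Lambda$. Write $\lambda(U)=\sum_{t\in U}\lambda_t$.

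*The first batch.* Let the rows of $A$ be the given basis of $L$. For a batch $x$, the estimate $\hat m$ is the unique vector in the closure of $\{e^f:f\in L\}$ with $A\hat m=Ax$; see [11]. Put
$$D=\sum_t\{\hat m_t\log(\hat m_t/m_t)-\hat m_t+m_t\}.$$
Every table with this value of $Ax$ has probability under $m$ equal to $e^{-D}$ times its probability under $\hat m$. So that value has probability at most $e^{-D}$. With probability tending to one, the batch has at most $N$ observations, which allows at most $(N+1)^d$ values of $Ax$. Hence, with probability tending to one, $D=O(d\Lambda)$ and $\sum_t\lambda_t\le N$. We condition on such a batch.

Put $o_t=\log(\lambda_t/m_t)$. Call $t$ *bad* if $o_t>-1$ and *safe* if $o_t\le-6$. For a bad cell, put $v_t=o_t+3$, and define
$$W(G)=\sum_{t\in G,\ t\text{ bad}}\lambda_tv_t.$$
A cell that is not safe has $\hat m_t>em_t$, and its term in $D$ is at least $e^{-1}\hat m_t\log(\hat m_t/m_t)$. Thus the initial value of $W$, and the total weight of the cells that are not safe, are both $O(d\Lambda)$.

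*Pruning.* The integer combinations of the rows of $A$, restricted to $G$, form a lattice. Let $\mathcal D(G)$ be its Gram determinant for the weights $M\lambda_t\ge1$. The Cauchy–Binet formula gives $\mathcal D\ge1$, and Hadamard's inequality gives $\mathcal D\le(MN)^d$ initially.

Regard all deletions as made one at a time. When $t$ is deleted, let $s_t$ be the current maximum of $f_t^2$ over $f\in L$ with $\sum_{t'\in G}\lambda_{t'}f_{t'}^2\le1$. If the rank does not fall, $\mathcal D$ is multiplied by $1-\lambda_ts_t$. If it falls, which happens at most $d$ times, $\mathcal D$ is divided by $M\lambda_t$ times a positive integer. Since $\lambda_ts_t\le1$, it follows that $\sum\lambda_ts_t\le d+d\Lambda$ over all deletions. Pruned cells have $s_t>\delta/\Lambda$, so their total weight is $O(d\Lambda^2/\delta)$.

*One round.* Condition on the set $G$ after pruning. Subtract $\log m$ from the heights, so that the observed points in cell $t$ lie above $o_t$. For each simulated point $z'$ in that cell, add a *hidden* point $z$ defined by
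$$e^{-z}=e^{-o_t}+e^{-z'}.$$
On the scale $e^{-z}$ the intensity is constant, so the observed and hidden points together form a copy of $\Pi$. Let $\mathcal E$ be the event that its $w$ exists and is bounded by $\frac12$. By Proposition 1, eventually $\Pr(\mathcal E^c)\le2(MN)^{-2}$.

Suppose that $\mathcal E$ occurs. Let $g_t$ be the sum of $(z-w_t)_+$ over the hidden points in cell $t$. Then $0\le g_t\le H_t$, because $z<z'$. Also, $g_t>0$ implies that $w_t<o_t$. By the equation for $w$, the objective (3.1) at $\ell=\log m+f$ is, up to a constant,
$$\sum_{i\text{ observed}}\big\{\tfrac12(z_i-f_{t_i})_+^2+(z_i-w_{t_i})_+f_{t_i}\big\}+\sum_t\big\{H_t(o_t-f_t)_++g_tf_t\big\}.$$
Every term is bounded below, so this convex quadratic program attains its minimum. Let $f$ correspond to the selected minimizer. Its optimality condition, applied in the direction $f-w$, reads
$$\sum_{i\text{ observed}}\big\{(z_i-w_{t_i})_+-(z_i-f_{t_i})_+\big\}(f_{t_i}-w_{t_i})+\sum_t(g_t-H_t')(f_t-w_t)=0. \tag{A.3}$$
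Here $H'_t\in[0,H_t]$ equals $H_t$ if $f_t<o_t$, and equals 0 if $f_t>o_t$.

All terms in the first sum are non–negative. A term in the second is non–negative if $f_t\le w_t$, because $g_t>0$ then forces $H'_t=H_t$. It can therefore be negative only if $w_t<f_t\le o_t$. In that case $t$ is bad and is deleted, and the term is at least $-H_tv_t$.

A bad cell that is kept has $f_t\ge o_t+4>3$. Each of its points in $[1,2]$, observed or hidden, contributes at least $v_t/2$ to (A.3). Let $k_t$ denote the number of points of cell $t$ in $[1,2]$. A safe cell that is deleted has $f_t<-2$, and each of its points above 1 contributes at least 1. Let $U$ be the set of deleted safe cells, and let $k(U)$ count their points above 1. We conclude that, on $\mathcal E$,
$$\tfrac12\sum_{t\text{ bad, kept}}v_tk_t+k(U)\ \le\sum_{t\text{ bad, deleted}}v_tH_t. \tag{A.4}$$

Suppose that a bad cell $t$ is kept. Adding a point of $[1,2]$ to it, or increasing $H_t$, adds to (3.1) a non–negative term that vanishes at the selected minimizer. That minimizer is unchanged, so $t$ is still kept. Mecke's formula, applied first to $\Pi$ and then to the simulated process, gives
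$$E[k_t;\,t\text{ kept}]\ge\tfrac15\lambda_t\Pr(t\text{ kept}),\qquad E[H_t;\,t\text{ deleted}]\le e\lambda_t\Pr(t\text{ deleted}).$$
Since $\lambda_t\ge1/M$, the Cauchy–Schwarz inequality gives $E[k_t;\mathcal E^c]=o(\lambda_t)$ uniformly. Let $W'$ be the value of $W$ after the round. Taking expectations in (A.4), we obtain
$$\tfrac1{10}EW'-o(W)\le e\,(W-EW').$$
Hence eventually
$$EW'\le0.97\,W. \tag{A.5}$$

It remains to bound $\lambda(U)$. The possible sets $U$ are determined by $M$ affine hyperplanes in at most $d$ dimensions, so they belong to a fixed family of $e^{O(d\Lambda)}$ sets, which we take to include the empty set. For a fixed member $U'$, the count $k(U')$ is Poisson with mean $\lambda(U')/e$, so $E\exp\{\lambda(U')/5-k(U')\}\le1$. By Jensen's inequality,
$$E\max_{U'}\{\lambda(U')/5-k(U')\}=O(d\Lambda).$$
Together with (A.4) and the bound on $\Pr(\mathcal E^c)$, this gives $E\lambda(U)=O(d\Lambda+W)$.

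*Conclusion.* A surviving bad cell contributes at least $2/M$ to $W$. By (A.5), the probability that one survives all $R$ rounds is $O(Md\Lambda\,0.97^R)=o(1)$. Otherwise, $\lambda\le m\le(1-\delta)\mu$ on $G$. The last pruning gives the bound on $\Delta_G$.

The initial threshold removes weight at most 1. The rounds remove expected weight $O(d\Lambda^2)$, and pruning removes $O(d\Lambda^2/\delta)$. Finally,
$$m_t\le2\hat m_t+2\big(\sqrt{m_t}-\sqrt{\hat m_t}\big)^2,\qquad\sum_t\big(\sqrt{m_t}-\sqrt{\hat m_t}\big)^2\le D.$$
Thus $\sum_{t\notin G}m_t=O_P(d\Lambda^2/\delta)$. As a fraction of $\sum_tm_t$, this is $O_P(d\Lambda^3/(\delta^2N))=O_P(\delta)$. ∎
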